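# Tight Bounds on Compiling Uncertainty Away in Deterministic Conformant Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

Palacios and Geffner showed that, for fixed $i$, a deterministic conformant problem with $n$ fluents and conformant width at most $i$ can be translated into a classical problem with $O(n^{i+1})$ fluents. We ask how much can be saved by translations of any other form. A *context* is an initial situation over $k$ fluents, together with the literals over them that may be relevant to preconditions and goals. Each initial state makes a set of these literals true, and $\tau$ is the number of inclusion-minimal sets that arise in this way. Every deterministic problem with $n$ fluents over the context, the other $n-k$ being initially known, has a sound and complete translation with $n\tau$ fluents. For every context and every $n\ge 3k+8$, we construct such a problem for which any sound translation that retains even one plan needs $(n-3k-7)\tau$ fluents. Hence, for each fixed $i\ge1$, the worst-case number of fluents in the translation $K_i$ is optimal up to a constant factor, and the worst-case length of shortest plans is $2^{\Theta(n^{i+1})}$. A similar bound holds for the space used by algorithms that preserve only solvability. As a result, the problems over an arbitrary class of contexts have polynomial translations iff $\tau$ is polynomially bounded on the class, a condition strictly weaker than bounded width. None of these results rests on a complexity-theoretic assumption.

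## 1. Introduction

In conformant planning, one action sequence must reach the goal from every initial state that is considered possible. Deciding whether such a sequence exists is EXPSPACE-complete, even for deterministic actions (Haslum & Jonsson, 1999; Rintanen, 2004), while classical planning is PSPACE-complete (Bylander, 1994). Uncertainty thus cannot always be compiled away at polynomial cost.

Palacios and Geffner (2009) showed that it often can. Their analysis looks at two features of a problem: the clauses in the initial situation, and the literals relevant to each precondition and goal. From these it derives the *conformant width*, and a translation $K_i$ that is polynomial for fixed $i$ and complete for width at most $i$. This upper bound leaves three questions open. Could a translation built on other principles lower the exponent? Would it help to give up completeness? And which initial situations of unbounded width are really expensive?

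In this work, we answer these questions with a lower bound that holds for *every* initial situation and *every* set of relevant literals. The cost is governed by the number $\tau$ of minimal sets of relevant literals that the initial states make true. That $\tau$ copies of a problem suffice follows from the results of Palacios and Geffner on bases. Our main result is the converse: in the worst case, and as the number of known fluents grows, $\tau$ classical fluents per original fluent are needed just to retain one plan. The translation may have any form, may add auxiliary actions, and need not be computable. A second bound covers algorithms whose output shares nothing with the input except solvability.

The results concern deterministic actions, and they are worst-case bounds over the actions compatible with the two features. Particular domains can be much easier. What the bounds say is that any substantial improvement must use information that the width analysis does not see.

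We begin with the background (Section 2) and the parameter $\tau$ (Section 3). We then prove lower bounds for translations that keep all optimal plans (Section 4), a single plan (Section 5), and solvability only (Section 6). An embedding theorem shows that the hardness extends to problems with short plans (Section 7). Related work and a summary follow (Sections 8 and 9), and the proofs are in the Appendix.

## 2. The Conformant Problem $P$ and its Translations

We use the framework of Palacios and Geffner (2009), with a more liberal notion of translation.

### 2.1 Syntax and Semantics

A problem $P=\langle F,I,O,G\rangle$ has fluents $F$, a satisfiable set of initial clauses $I$, actions $O$, and goal literals $G$. A state is a set with one literal for each fluent, and the initial states are the models of $I$. An action has a set of precondition literals and a set of rules $C\to L$, where $C$ is a set of literals. Applying it makes true the heads of the rules whose bodies hold, and leaves the other fluents unchanged.

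An action sequence is a *plan from $s$* if it is applicable in $s$ and achieves $G$. It is a *conformant plan* if it is a plan from every initial state. A problem is *classical* if $I$ fixes every fluent by a unit clause. We write $|P|$ for the length of the encoding of $P$.

Problems are assumed to be consistent: rules with complementary heads never fire together. We call $P$ *strictly consistent* if the bodies of any two such rules of one action contain a pair of complementary literals between them. All the hard problems built below have this property.

### 2.2 Relevance and Width

Relevance is the least reflexive and transitive relation such that, for every rule $C\to L'$ and every $L\in C$, $L$ is relevant to $L'$ and $\neg L$ is relevant to $\neg L'$. The set of literals relevant to $L$ is denoted $R_L$.

Width is defined when $I$ is in *prime implicate (PI) form*, that is, when $I$ consists of the minimal non-tautological clauses that it entails. Consider the non-unit clauses of $I$ and the tautologies $p\vee\neg p$ on unknown fluents. Those whose literals all lie in $R_L$ form the set $C_I(L)$. A *tag* $t$ is a set of literals consistent with $I$, and its closure $t^*$ is the set of literals entailed by $I$ and $t$. A *covering merge* for $L$ is a set of tags such that every initial state contains one of them, and the closure of each meets every clause in $C_I(L)$.

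The width of $L$ is the least number of clauses, taken from $C_I(L)$ or from the tautologies on its fluents, whose minimal hitting sets consistent with $I$ form a covering merge. It is at most $|C_I(L)|$. The width $w(P)$ is the largest width of a precondition or goal literal.

The translation $K_i(P)$ has a fluent $KL/t$ for each literal $L$ and each tag $t$ that it uses, and these tags have at most $i$ literals. For $n=|F|$ and $1\le i\le n$, its number of fluents is therefore at most

$$2n\sum_{j\le i}2^j\binom nj\;\le\;2n\,(2en/i)^i .$$

If $w(P)\le i$, then $K_i(P)$ has a covering merge for every precondition and goal literal, and is sound and complete (Palacios & Geffner, 2009, Theorem 24).

### 2.3 Translations

**Definition 1** (Translation). A *translation* of $P$ is a classical problem $Q$ in which each action is either labelled with an action of $P$ or is *auxiliary*. A plan for $Q$ *encodes* the sequence of its labels. $Q$ is *sound* if all its plans encode conformant plans for $P$, and *complete* if every conformant plan for $P$ is encoded by some plan for $Q$.

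The merge actions of $K_i$ are auxiliary actions in this sense. The bounds in Sections 4 and 5 use only the fact that a problem with $N$ fluents has at most $2^N$ states. They thus hold for richer classical languages too, with $N$ the number of bits in a state.

## 3. The Critical Number $\tau$

### 3.1 Contexts

We first isolate the information on which the width depends.

**Definition 2** (Context). A *context* $\sigma=\langle U,I,R\rangle$ consists of a non-empty set of fluents $U$, a satisfiable set of clauses $I$ over $U$, and a set $R$ of literals over $U$. A literal $L$ of a problem $P$ *lies within* $\sigma$ if

- the fluents of $P$ include $U$, and its initial situation is $I$ plus a unit clause for each other fluent, and
- every literal over $U$ that is relevant to $L$ belongs to $R$.

$P$ is *over* $\sigma$ if all its precondition and goal literals lie within $\sigma$. It is over a class $\Sigma$ of contexts if each of these literals lies within some member of $\Sigma$.

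Throughout, $k$ stands for $|U|$, and $I$ need not be in PI form unless we say so. Every literal $L$ of a problem $\langle F,I,O,G\rangle$ lies within its own context $\sigma_L=\langle F,I,R_L\rangle$.

**Definition 3** (Critical Number). The *trace* of a model $s$ of $I$ is $s\cap R$. The inclusion-minimal traces are the *critical sets* of $\sigma$, and their number is the *critical number* $\tau(\sigma)$. For each critical set, the lexicographically first model with that trace is a *critical state*.

We identify the models of $I$ with the initial states of a problem over $\sigma$. As an illustration, let $I=\{x_1\vee\dots\vee x_k\}$. If $R$ is the set of positive literals, the critical sets are the singletons and $\tau=k$. If $R$ contains all literals, then $\tau=2^k-1$.

A second example, used later, is the context $\sigma_{i,b}$. Its initial situation consists of $i$ disjoint $\mathit{oneof}$ expressions with $b\ge2$ fluents each, and $R$ is the set of positive literals. All its $b^i$ models are critical. It is in PI form, and every problem over it has width at most $i$, since only the $i$ positive clauses can belong to $C_I(L)$.

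### 3.2 Translation $K_\tau$

The following is an application of the monotonicity properties of Palacios and Geffner (2009, Propositions 26–28).

**Proposition 4** (Critical States Suffice).

1. *If $P$ is over $\sigma$, an action sequence is a conformant plan iff it is a plan from every critical state of $\sigma$.*
2. *For any $P$, an action sequence is a conformant plan iff it is a plan from every critical state of $\sigma_L$, for every precondition and goal literal $L$.*
3. *If $L$ lies within $\sigma$, then $\tau(\sigma_L)\le\tau(\sigma)$.*

For $P$ over $\sigma$, let $K_\tau(P)$ be the classical problem with one copy of $P$ started in each critical state. Each action is applied to all copies at once, and preconditions and goals must hold in all of them. This translation is sound and complete, has no auxiliary actions, and has $n\tau(\sigma)$ fluents. For an arbitrary $P$, the same construction works with at most $2n\max_L\tau(\sigma_L)$ copies.

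### 3.3 Critical Number and Width

Let $H(\sigma)$ consist of the clauses of $I$ that are contained in $R$, viewed as sets of literals, and the pairs $\{p,\neg p\}\subseteq R$. The usual duality between clauses and hitting sets (see, e.g., Reiter, 1987) gives:

**Proposition 5** (Critical Sets and Tags). *If $I$ is in PI form, the critical sets of $\sigma$ are the minimal hitting sets of $H(\sigma)$. In a problem whose initial situation is in PI form, every covering merge for $L$ has at least $\tau(\sigma_L)$ tags.*

Thus $w(P)\le i$ implies $\tau(\sigma_L)\le(2n+1)^i$ for every precondition and goal literal $L$. There is no bound in the other direction.

**Example.** Let $I$ contain the clauses $x_j\vee y_l$ for $1\le j,l\le b$, and let the goal $g$ be initially false. A single action has the rules $x_1,\dots,x_b\to g$ and $y_1,\dots,y_b\to g$. There are two critical sets, $\{x_1,\dots,x_b\}$ and $\{y_1,\dots,y_b\}$. On the other hand, the state in which all $x_j$ and $y_l$ are true contains a tag $t$ of any valid merge. If $|t|<b$, then $t^*$ misses some $x_j$ and some $y_l$, so $Kg/t$ is never derived. The width is therefore at least $b$, and $K_i(P)$ has no plan for $i<b$.

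## 4. A Basic Lower Bound

The hard problems store information in the critical states. Two obstacles arise when the context is arbitrary. There may be too many critical states to give each its own action. Moreover, an action cannot simply test whether the initial state equals a given one, since this may make literals outside $R$ relevant. One device overcomes both.

### 4.1 The Selector

For a small formula $\varphi$ built from literals and constants with $\wedge$ and $\vee$, the *assignment* $f:=\varphi$ abbreviates a set of rules. There is a rule $C\to f$ for each term $C$ obtained by distributing $\varphi$ into DNF. For each clause obtained by distributing $\varphi$ into CNF, there is a rule with head $\neg f$ whose body holds the complements of the literals in the clause. Every term meets every clause, so these rules are strictly consistent. They make the literals of $\varphi$ relevant to $f$, and their complements relevant to $\neg f$.

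We add two kinds of fluents to $U$. *Control fluents* are changed only by rules that mention no other kind. *Registers* are changed only by assignments built from unnegated registers and literals in $R$, and they occur only unnegated in preconditions and goals. The fluents in $U$ never change and occur in no precondition or goal. A problem of this form is over $\sigma$: only registers and members of $R$ are relevant to a register, and only control literals to a control literal.

Let $U=\{x_1,\dots,x_k\}$. Put $r_j=x_j$ if $x_j\in R$, put $r_j=\neg x_j$ if only $\neg x_j\in R$, and leave $r_j$ undefined otherwise. Let $\#s$ be the sum of $2^j$ over the $j$ with $r_j\in s$. Two models have the same number iff they have the same trace.

The *selector* has control fluents $q_0,\dots,q_{k+1}$, $p_1,\dots,p_k$, and $\mathit{ok}$, and registers $\mathit{sup}$, $\mathit{dif}$, $\mathit{geq}$, and $\mathit{valid}$. Together with $U$, this makes $3k+7$ fluents. Of the new ones, exactly $q_0$, $\mathit{ok}$, $\mathit{sup}$, $\mathit{geq}$, and $\mathit{valid}$ are initially true. The single true $q_j$ acts as a token.

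For $\ell\in\{x_j,\neg x_j\}$, the action $\mathit{pick}(j,\ell)$ requires $q_{j-1}$, moves the token to $q_j$, and records the sign of $\ell$ in $p_j$. It also has the effects

$$
\begin{aligned}
\mathit{sup}&:=\mathit{sup}\wedge\ell &&\text{if }\ell\in R, &\qquad \mathit{geq}&:=\mathit{geq}\wedge r_j &&\text{if } r_j=\ell,\\
\mathit{dif}&:=\mathit{dif}\vee\neg\ell &&\text{if }\neg\ell\in R, & \mathit{geq}&:=\mathit{geq}\vee r_j &&\text{if } r_j=\neg\ell .
\end{aligned}
$$

The action $\mathit{check}$ requires $q_k$ and moves the token to $q_{k+1}$. For each clause of $I$, it has a rule that deletes $\mathit{ok}$ if the values recorded in the $p_j$ falsify the clause.

Each problem below adds its own *closing actions*. A closing action requires $q_{k+1}$ and $\mathit{ok}$, returns the token to $q_0$, and restores the initial values of $\mathit{sup}$, $\mathit{dif}$, and $\mathit{geq}$. A *round* consists of $k$ picks, a check, and a closing action. It *selects* the state $u$ formed by the picked literals.

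**Lemma 6** (Selector). *The states that a round can select are exactly the models of $I$. In the execution from an initial state $s$, just before the closing action of a round that selects $u$:*

1. *$\mathit{geq}$ holds iff $\#s\ge\#u$;*
2. *if $s$ is critical, $\mathit{sup}$ holds iff $s$ and $u$ have the same trace;*
3. *if $u$ is critical, $\mathit{dif}$ holds iff $s$ and $u$ have different traces.*

### 4.2 The Safe

The problem $\mathit{Safe}(\sigma,m)$, for $m\ge1$, adds registers $c_1,\dots,c_m$ that are initially false and form the goal. Its closing actions are

$$\mathit{open}(h):\quad c_h:=c_h\vee \mathit{sup}\qquad(1\le h\le m).$$

One can think of a safe with $m$ doors, on each of which every critical combination must be tried. A translation that allows the attempts in any order has to remember which ones have been made.

**Theorem 7** (Keeping All Optimal Plans). *The shortest conformant plans for $\mathit{Safe}(\sigma,m)$ have length $(k+2)\,m\tau(\sigma)$. Every sound translation that encodes all of them has at least $m\tau(\sigma)$ fluents.*

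For bounded width, these plans have polynomial length.

## 5. Translations that Keep a Single Plan

As Palacios and Geffner observe when introducing *effective width*, a planner needs only a sound translation that is solvable. For $\mathit{Safe}$ this could be much cheaper, because the translation may fix an order of the attempts. We now exclude such savings.

### 5.1 The Counter

The problem $\mathit{Counter}(\sigma,m)$ has the same fluents and initial situation as $\mathit{Safe}(\sigma,m)$, and the goal $\{\mathit{valid},c_1,\dots,c_m\}$. Its closing action $\mathit{inc}(h)$, for $1\le h\le m$, has the additional preconditions $c_1,\dots,c_{h-1}$ and the effects

$$
\mathit{valid}:=\mathit{valid}\wedge(c_h\vee \mathit{geq}),\qquad
c_h:=(c_h\wedge \mathit{geq})\vee \mathit{sup},\qquad
c_1,\dots,c_{h-1}:=\mathit{false}.
$$

The values of the $m$ registers in the $\tau$ critical states form a binary counter with $m\tau$ bits. A round can set a bit only if all lower bits are set, and it then clears them. Each execution sees only $m$ of the bits and enforces its own share of this rule.

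As an illustration, let $I=\{x_1\vee x_2\}$, $R=\{x_1,x_2\}$, and $m=1$. The shortest plan selects the traces $\{x_1\}$, $\{x_2\}$, and $\{x_1\}$ in turn. The second round makes $c_1$ true in the second critical state but undoes the first round, which must therefore be repeated.

**Theorem 8** (Counter). *$\mathit{Counter}(\sigma,m)$ has a conformant plan. If an action sequence is a plan from every state in a set $S$ of critical states, its length is at least $2^{m|S|}-1$.*

A shortest plan for a classical problem with $N$ fluents has length at most $2^N-1$. This gives the central result of the paper.

**Theorem 9** (Price of a Context). *Let $\sigma$ be any context with $k$ fluents, and let $n\ge3k+8$.*

1. *Every problem over $\sigma$ with $n$ fluents has a sound and complete translation with $n\,\tau(\sigma)$ fluents.*
2. *For some solvable problem over $\sigma$ with $n$ fluents, of size polynomial in $|\sigma|+n$, every sound and solvable translation has at least $(n-3k-7)\,\tau(\sigma)$ fluents.*

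In every context, then, the worst-case number of classical fluents per original fluent tends to exactly $\tau(\sigma)$ as $n$ grows. The limit is the same whether one plan or all plans must be kept.

### 5.2 Optimality of $K_i$

Applying Theorem 9 to the contexts $\sigma_{i,b}$ yields:

**Corollary 10** (Optimality of $K_i$). *Let $i\ge1$ and $n\ge16i$. There is a solvable problem with $n$ fluents and width at most $i$ whose sound and solvable translations all have at least*

$$(n/2-7)\,\lfloor n/(6i)\rfloor^{\,i}$$

*fluents. For fixed $i$, the worst-case number of fluents in $K_i$ is thus optimal up to a constant factor. The greatest length of a shortest plan, over the solvable problems with $n$ fluents and width at most $i$, is $2^{\Theta(n^{i+1})}$.*

In particular, the quadratic number of fluents in $K_1$, the basic translation of the planner $T_0$, cannot be avoided in the worst case.

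Giving up soundness helps only proportionally. In these problems all initial states are critical. By Theorem 8, a plan that repeats no state of a translation with $N$ fluents encodes a sequence that succeeds from at most $N/m$ of them. For fixed $i$, such a plan can succeed from a fraction $\varepsilon$ of the initial states only if $N=\Omega(\varepsilon n^{i+1})$.

## 6. Translations that Keep Solvability Only

One may try to evade Theorem 9 by dropping the correspondence between plans. Some limit on computation is then necessary, since otherwise one could decide solvability and output a trivial problem. We call a deterministic algorithm that maps conformant problems to classical ones a *translator*, and we count its input and output as part of its space.

**Theorem 11** (Keeping Solvability). *For every translator $A$ there is a constant $\gamma$ with the following property. For every context $\sigma$ and every $m\ge1$, there is a problem $P$ over $\sigma$ with at most $\gamma(k+m)$ fluents and size at most $\gamma(|\sigma|+m)^3$ such that, if $A$ maps $P$ to a problem that is solvable iff $P$ is, then $A$ uses space at least $m\tau(\sigma)/\gamma$ on $P$.*

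The proof uses the critical states as a memory of $m\tau$ bits. In this memory, $P$ runs $A$ on its own description and then contradicts the result. With the contexts $\sigma_{i,b}$ and $m=1$, the theorem rules out solvability-preserving translators with running time $f(w)\,|P|^{o(w)}$, where $w=w(P)$ and $f$ is any function.

Since the bounds hold in each single context, they give a characterization that requires no closure or computability condition on the class.

**Theorem 12** (Polynomial Translations). *For any class $\Sigma$ of contexts, the following are equivalent.*

1. *$\tau(\sigma)$ is bounded on $\Sigma$ by a polynomial in $|\sigma|$.*
2. *The problems over $\Sigma$ have sound and complete translations of polynomial size without auxiliary actions.*
3. *The solvable problems over $\Sigma$ have sound and solvable translations of polynomial size.*
4. *Some polynomial-time translator yields sound and complete translations for all problems over $\Sigma$.*
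5. *Some polynomial-space algorithm decides plan existence correctly for all problems over $\Sigma$.*

By Section 3.3, these conditions cover the problems of bounded width, and some classes of unbounded width as well.

The translations in item 4 leave the search for critical states to the classical plan, which may take exponentially many auxiliary steps. In PI form this can be avoided at quasi-polynomial cost. By Proposition 5, the critical sets are minimal hitting sets, and these can be listed in time quasi-polynomial in the size of the input and output (Fredman & Khachiyan, 1996; for a faster bound, see Elbassioni, Gajjala, & Ray, 2026).

## 7. Contexts and Unknown Fluents

The problems of Sections 5 and 6 can have very long plans. We show finally that a context in PI form can host problems with about $\log\tau-\log\log\tau$ unknown fluents, changing their plans only by a fixed prefix.

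**Theorem 13** (Embedding). *Let $\sigma$ be a context in PI form with $\tau(\sigma)\ge d\,2^d$, where $d\ge1$. Let $P_0$ be a strictly consistent problem in which all but at most $d$ fluents are fixed by unit clauses. Then there are a problem $P$ over $\sigma$ and an action sequence $\alpha$, both of size polynomial in $|\sigma|+|P_0|$, such that the conformant plans for $P$ are exactly the sequences $\alpha\pi$ with $\pi$ a conformant plan for $P_0$.*

The reason is that, in the critical states, the negation of a literal in $R$ can be expressed with literals in $R$ alone. The following consequence is the only conditional result in the paper.

**Corollary 14** (Keeping Short Plans). *Suppose that $\Sigma$ contains, for every $d$, a context in PI form of size polynomial in $d$ with $\tau\ge d\,2^d$. Unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$, no polynomial-time translator gives every $P$ over $\Sigma$ a sound translation that has a plan of length polynomial in $|P|+l$ whenever $P$ has a conformant plan of length $l$.*

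## 8. Related Work

The upper bounds in this paper rest on the notions of relevance and basis of Palacios and Geffner (2009). They also note that the cover of the whole set $C_I(L)$ is a covering merge. Up to known literals, its tags are our critical sets. Bases and samples of initial states are exploited further by Albore, Ramírez, and Geffner (2011) and by Grastien and Scala (2018). Bonet and Geffner (2012) give width-based bounds for belief tracking with non-deterministic actions, and Fadnis and Rintanen (2022) obtain translations by tracking arbitrary formulas. The bounds in these works are upper bounds, and we know of no earlier matching lower bound.

The closest lower bound is the EXPSPACE-hardness proof of Rintanen (2004), in which each initial state watches one tape cell of a Turing machine. We take from it the idea of spreading a memory over the initial states. A scaled-down version of that proof should give a bound of the form $n^{\Omega(i)}$ for initial situations chosen for the purpose. Here the initial situation and the relevant literals are prescribed, and the bound matches the upper bound in each case. Nebel (2000) proves limits on compilations between planning formalisms when the growth of plans is restricted. Theorems 7–12 impose no such restriction.

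Several tools are standard. Theorem 7 uses a fooling-set argument (Birget, 1992), and Theorem 11 uses diagonalization. Theorem 13 uses pseudo-complements, introduced for slice functions by Berkowitz (1982), and a hashing argument of Alon, Dietzfelbinger, Miltersen, Petrank, and Tardos (1999). The aim of proving hardness for every class of structures follows the work of Grohe (2007) and Marx (2010) on treewidth in constraint satisfaction, where the bounds are conditional.

## 9. Summary

Given an initial situation and the literals that may be relevant, compiling a deterministic conformant problem costs, asymptotically and in the worst case, $\tau$ classical fluents per original fluent. This holds whether the translation keeps every plan or only one, and a similar bound applies to the space of translators that keep only solvability. The translations $K_i$ therefore use an optimal number of fluents up to a factor that depends only on $i$. The contexts that admit polynomial translations are exactly those with polynomially many critical sets, and they include contexts of unbounded width.

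## Appendix A. Proofs

Results from the body keep their numbers, and new lemmas are prefixed with A. The first is due to Palacios and Geffner (2009, Proposition 26). We include the argument to make clear that PI form is not needed.

**Lemma A.1.** *If $s'\cap R_L\subseteq s$ and an action sequence is applicable in both $s$ and $s'$, then the same inclusion holds for the resulting states.*

*Proof.* It suffices to consider one action. Let $L'\in R_L$ be true after applying it in $s'$. If a rule $C\to L'$ fired, then $C\subseteq s'\cap R_L$, so the rule fires in $s$ too. Otherwise $L'\in s'$, and the body of each rule $C\to\neg L'$ has a literal $L''$ with $\neg L''\in s'$. Both $L'$ and these $\neg L''$ are in $R_L$, and hence in $s$. So $L'$ persists from $s$ as well. $\square$

**Proof of Proposition 4.** In items 1 and 2, only the "if" direction needs proof.

For item 1, let $s$ be an initial state, and let $s'$ be a critical state whose trace is contained in that of $s$. The two states agree outside $U$, so $s'\cap R_L\subseteq s$ for every precondition and goal literal $L$. By Lemma A.1 and induction on prefixes, a plan from $s'$ is applicable in $s$ and achieves the goal from it.

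Item 2 follows by the same induction, choosing for each $L$ a critical state $s'$ of $\sigma_L$ with $s'\cap R_L\subseteq s$.

For item 3, let $s\cap R_L$ be a critical set of $\sigma_L$, and choose $s'$ as in item 1. Minimality gives $s'\cap R_L=s\cap R_L$. Thus the critical states of $\sigma$ realize all critical sets of $\sigma_L$. $\square$

**Proof of Proposition 5.** A set $X\subseteq R$ contains a trace iff some model of $I$ makes every literal in $R\setminus X$ false, that is, iff $I$ does not entail the clause $R\setminus X$. In PI form, this holds iff $R\setminus X$ contains no member of $H(\sigma)$, that is, iff $X$ is a hitting set of $H(\sigma)$. The minimal traces are therefore the minimal hitting sets.

Now take a covering merge for $L$ and a critical state $s$ of $\sigma_L$. Some tag $t$ of the merge is contained in $s$, and then so is $t^*$. This closure meets all clauses in $C_I(L)$ and contains all known literals, so $t^*\cap R_L$ is a hitting set of $H(\sigma_L)$. By minimality, it equals $s\cap R_L$. Different critical sets thus need different tags. $\square$

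**Proof of Lemma 6.** The fluent $\mathit{ok}$ survives $\mathit{check}$ iff $u$ satisfies $I$, and the closing action requires it.

For item 1, we show by induction that after the $j$-th pick, $\mathit{geq}$ holds iff $\#s\ge\#u$ when both numbers are restricted to their digits up to $j$. If digit $j$ of $\#u$ is 1, the inequality requires both $r_j\in s$ and the inequality on the lower digits. If it is 0 and $r_j$ is defined, the inequality holds iff one of these two does. If $r_j$ is undefined, both digits are 0. These cases agree with the updates of $\mathit{geq}$.

At the end of the picks, $\mathit{sup}$ holds iff $u\cap R\subseteq s\cap R$, and $\mathit{dif}$ fails iff $s\cap R\subseteq u\cap R$. Items 2 and 3 follow from the minimality of critical sets. $\square$

**Proof of Theorem 7.** Let $X$ be the set of the $m\tau$ pairs $(s,h)$ with $s$ critical. By Lemma 6, a round that selects $u$ and closes with $\mathit{open}(h)$ sets $c_h$ in the execution from a critical state $s$ iff $s$ and $u$ have the same trace. A round thus serves at most one pair, and at least $m\tau$ rounds are needed. Let the round for $(s,h)$ select $s$ and close with $\mathit{open}(h)$. By Proposition 4, a sequence of such rounds is a conformant plan iff it includes every pair in $X$.

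For $Y\subseteq X$, let $\pi_Y$ list the rounds for $Y$ in a fixed order. Then $\pi_Y\pi_{X\setminus Y}$ is a shortest conformant plan. Choose a plan for the translation that encodes it, and let $z_Y$ be the state reached when $\pi_Y$ has just been encoded.

Suppose that $z_Y=z_Z$ for $Y\ne Z$, say with $Z\not\subseteq Y$. Splicing the two plans gives a plan that encodes $\pi_Y\pi_{X\setminus Z}$. This sequence omits the pairs in $Z\setminus Y$, contrary to soundness. Hence the translation has at least $2^{m\tau}$ states. $\square$

**Proof of Theorem 8.** Assume that $S$ is non-empty, and list it as $s_0,\dots,s_{|S|-1}$ by increasing $\#s$. Define a counter whose bit in position $(h-1)|S|+a$ is the value of $c_h$ in the execution from $s_a$. A sequence that is a plan from all states in $S$ takes the counter from $0$ to $2^{m|S|}-1$. Only closing actions change the counter, so it suffices to show that each increases it by at most 1.

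Consider a round that selects $u$ and closes with $\mathit{inc}(h)$. Let $t$ be the number of states $s\in S$ with $\#s<\#u$, and let $\lambda=(h-1)|S|+t$.

*The bits below position $\lambda$ change from 1 to 0.* For $c_1,\dots,c_{h-1}$, this follows from the preconditions and effects of $\mathit{inc}(h)$. In the execution from $s_a$ with $a<t$, both $\mathit{geq}$ and $\mathit{sup}$ are false by Lemma 6. The goal $\mathit{valid}$ cannot be restored once lost, so $c_h$ must be true before the action. It is false afterwards.

*Of the other bits, at most the one in position $\lambda$ changes.* Registers with index above $h$ are untouched. For $a\ge t$, $\mathit{geq}$ is true, so $c_h$ becomes $c_h\vee\mathit{sup}$. Moreover, $\mathit{sup}$ implies $\#s_a=\#u$, and hence $a=t$.

The increase is therefore at most $2^\lambda-(2^\lambda-1)=1$.

For the existence of a plan, let $S$ contain all critical states. While some bit is 0, let the lowest such bit belong to $c_h$ and $s_a$. Select $s_a$ and close with $\mathit{inc}(h)$. In every critical state, the preconditions hold and $\mathit{valid}$ is preserved, and the counter increases by exactly 1. After $2^{m\tau}-1$ rounds, the goal holds in all these executions. The sequence is conformant by Proposition 4. $\square$

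**Proof of Theorem 9.** Item 1 is given by $K_\tau$. For item 2, take $\mathit{Counter}(\sigma,m)$ with $m=n-3k-7$. A sound and solvable translation with $N$ fluents has a plan that repeats no state, and hence encodes a conformant plan of length at most $2^N-1$. Theorem 8 gives $N\ge m\tau(\sigma)$. $\square$

**Proof of Corollary 10.** Take $\sigma_{i,b}$ with $b=\lfloor n/(6i)\rfloor\ge2$. Then $k=ib\le n/6$, so $n-3k-7\ge n/2-7\ge1$, and $\tau=b^i$. Theorems 8 and 9 give both lower bounds. Conversely, $K_i$ is sound and complete for width at most $i$ and has $O(n^{i+1})$ fluents, so every solvable problem of such width has a plan of length $2^{O(n^{i+1})}$. $\square$

**Lemma A.2.** *Let $D$ be a nondeterministic Turing machine with code $\langle D\rangle$, a read-only input, and one binary work tape that is initially zero. From $x=(\langle D\rangle,\sigma,1^m)$ one can compute a problem $P_x$ over $\sigma$ that is solvable iff $D$ has an accepting run on $x$ within its first $m\tau(\sigma)$ work cells. For fixed $D$, the problem has $O(k+m)$ fluents and size $O((|\sigma|+m)^3)$, and is computed in space $O(|P_x|)$.*

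*Proof.* We describe a memory, a controller, and the coupling between them.

*Memory.* Address the cells by the pairs $(u,h)$, with $u$ a critical state and $1\le h\le m$, in lexicographic order. Add to the selector registers $c_h^0$, initially true, and $c_h^1$, initially false. For $v\in\{0,1\}$, the closing actions are

$$
\begin{aligned}
\mathit{write}(h,v)&:\quad c_h^{v}:=c_h^{v}\vee\mathit{sup},\qquad c_h^{1-v}:=c_h^{1-v}\wedge\mathit{dif},\\
\mathit{read}(h,v)&:\quad \mathit{valid}:=\mathit{valid}\wedge(c_h^{v}\vee\mathit{dif}).
\end{aligned}
$$

Say that cell $(u,h)$ holds $v$ if $c_h^v$ is true and $c_h^{1-v}$ is false in the execution from $u$. Suppose that a round selects a critical state $u$. By Lemma 6, $\mathit{write}(h,v)$ stores $v$ in cell $(u,h)$ and changes no other cell. Likewise, $\mathit{read}(h,v)$ preserves $\mathit{valid}$ in all critical states iff that cell holds $v$.

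*Controller.* A nondeterministic machine $M$ with read-only input $x$ simulates $D$. It stores the state of $D$, its input position, and the address $(u,h)$ of its scanned cell, with $u$ in the first $k$ work cells. To move the head of $D$, it finds the next or previous address by exhaustive search, and rejects if there is none. This needs $O(k+m+\log|x|)$ cells, because $u$ is critical iff it satisfies $I$, no model has a strictly smaller trace, and no earlier model has the same trace. As $I$ has at most $4^k$ clauses, the bound is $O(k+m)$. To read or write, $M$ puts its work head on position $h$ and enters a query state for reading, writing 0, or writing 1.

Encode $M$ in the standard way (Bylander, 1994), with control fluents for its state, its work tape, its work head position, and its input position in binary. There is one action for each transition, input position, and work position, and all its effects are unconditional. This gives $O((|\sigma|+m)^2)$ actions with $O(\log|x|)$ literals each.

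*Coupling.* The ordinary transitions of $M$ require $q_0$. The action $\mathit{pick}(j,\ell)$ requires work cell $j$ to hold the sign of $\ell$. Each closing action requires the corresponding query state and head position, and moves $M$ to a continuation state, which for $\mathit{read}(h,v)$ records $v$. The goal consists of $\mathit{valid}$ and the accepting state of $M$.

The problem is over $\sigma$, and every completed round selects the critical state stored by $M$. A sequence is thus a plan from all critical states iff it drives $M$ to acceptance with every read answered correctly. Proposition 4 gives the claimed equivalence. The actions can be listed with a constant number of counters, which gives the space bound. $\square$

**Proof of Theorem 11.** Classical plan existence is decidable in nondeterministic linear space, and hence so is its complement (Immerman, 1988; Szelepcsényi, 1988). Let $D$ be the machine that, on an input $x$ as in Lemma A.2, computes $P_x$, runs $A$ on it, and accepts iff the output is an unsolvable classical problem.

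Take $x=(\langle D\rangle,\sigma,1^m)$ for this very machine, and let $P=P_x$. Suppose that $A$ maps $P$ to $Q$ in space $S$. Since $S\ge|P|+|Q|$, the runs of $D$ on $x$ use at most $\gamma_0S$ cells, where $\gamma_0$ depends only on $A$. If $\gamma_0S\le m\tau(\sigma)$, then by Lemma A.2, $P$ is solvable iff $Q$ is not. Any $\gamma$ that exceeds $\gamma_0$ and the constants of the lemma has the required property. $\square$

**Proof of Theorem 12.** If a literal of $P$ lies within $\sigma$, then $|\sigma|$ is polynomial in $|P|$. So by Proposition 4, item 1 implies that the contexts $\sigma_L$ of a problem over $\Sigma$ have polynomially many critical states in total, and that these states determine its conformant plans. The construction of $K_\tau$ then gives item 2. Item 2 implies item 3, and item 3 implies item 1 by Theorem 9 with $n=3k+8$.

To derive item 4 from item 1, consider a nondeterministic machine that first lists these critical states by exhaustive search. It then repeatedly guesses an action of $P$, checks its precondition in every listed state, updates the states, and announces the action. It may accept whenever the goal holds in all listed states. The machine uses polynomial space, and its accepting runs announce exactly the conformant plans. Let it announce an action by entering a special state with its head on the description of that action. Its standard encoding as a classical problem is computable in polynomial time. Labelling the actions that leave the special state gives a sound and complete translation.

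Item 4 implies item 5 because classical planning is in PSPACE. Finally, an algorithm as in item 5 yields a polynomial-space translator that outputs one of two fixed problems. Theorem 11 with $m=1$ then gives item 1. $\square$

The argument for the next lemma is that of Alon et al. (1999).

**Lemma A.3.** *If $S\subseteq\mathbb F_2^{\rho}$ and $|S|\ge d\,2^d$ with $d\ge1$, then some linear map sends $S$ onto $\mathbb F_2^d$.*

*Proof.* Let $B$ be the complement of $S$, and let $\beta=|B|/2^\rho$. In the quotient by a non-zero vector $z$, the complement of the image of $S$ has density $|B\cap(B+z)|/2^\rho$. The average of this over $z$ is

$$\frac{|B|(|B|-1)}{2^\rho(2^\rho-1)}\le\beta^2 .$$

Choose a $z$ that does at least as well as the average, and repeat until the dimension is $d$. The final density is at most $\beta^{2^{\rho-d}}\le e^{-|S|/2^d}<2^{-d}$, so the final complement is empty. $\square$

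**Proof of Theorem 13.** View the critical sets as vectors in $\mathbb F_2^R$, and take the map of Lemma A.3. Read its output as values for the unknown fluents of $P_0$, ignoring surplus bits, and replace the resulting state by a fixed initial state of $P_0$ if it violates the initial clauses. This gives a circuit of polynomial size that maps the critical sets onto the initial states of $P_0$.

Push the negations to the inputs, to obtain a circuit of $\wedge$ and $\vee$ gates with a separate output for each literal of $P_0$. Its inputs are the statements $r\in T$ and $r\notin T$, for $r\in R$, about a critical set $T$. Replace the first by the literal $r$, and the second by

$$\bigwedge_{E\in H(\sigma),\ r\in E}\ \ \bigvee_{r'\in E\setminus\{r\}}r' .$$

This is correct by Proposition 5. If $r\notin T$, then $T$ meets each such $E$ in another literal. If $r\in T$, minimality gives an $E$ with $E\cap T=\{r\}$.

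Make all gates binary. Introduce a register, initially false, and an assignment action for each gate, with a token that forces these actions to be done once each, in a fixed topological order. Let $\alpha$ be this sequence, and let $[L]$ be the output register for the literal $L$.

The actions of $P_0$ require the token to be in its last position, and are rewritten as in the basic translation $K_0$ of Palacios and Geffner. Each precondition or goal literal $L$ becomes $[L]$, and each rule $C\to L$ becomes the two rules

$$\{[L']:L'\in C\}\to[L]\qquad\text{and}\qquad\{\neg[\neg L']:L'\in C\}\to\neg[\neg L].$$

These rules make only registers relevant to registers, so $P$ is over $\sigma$. They are also strictly consistent. If rules $C\to L$ and $C'\to\neg L$ have $L'\in C$ and $\neg L'\in C'$, then the resulting rules for $[L]$ and $\neg[L]$ have $[L']$ and $\neg[L']$ in their bodies.

From a critical state, $\alpha$ makes exactly one of $[L]$ and $[\neg L]$ true for each $L$, and so represents an initial state of $P_0$. Every initial state of $P_0$ arises in this way. From then on, the two rules for $C\to L$ both fire iff $C$ holds in the represented state, so the execution mirrors that of $P_0$. Proposition 4 completes the proof. $\square$

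**Proof of Corollary 14.** Given a DNF formula of length $d$, let $P_0$ leave its variables unconstrained. Give $P_0$ an initially false goal $g$ and one action, with a rule $C\to g$ for each term $C$. Then $P_0$ has a plan of length 1 if the formula is valid, and no plan otherwise.

With the context for $d$ and the map of Lemma A.3 as advice, the problem $P$ of Theorem 13 is computable in polynomial time. Applying the supposed translator and guessing a plan of polynomial length decides validity in NP/poly. $\square$

## References

Albore, A., Ramírez, M., & Geffner, H. (2011). Effective heuristics and belief tracking for planning with incomplete information. In *Proc. ICAPS*.

Alon, N., Dietzfelbinger, M., Miltersen, P. B., Petrank, E., & Tardos, G. (1999). Linear hash functions. *Journal of the ACM, 46*(5).

Berkowitz, S. (1982). On some relationships between monotone and non-monotone circuit complexity. Tech. rep., University of Toronto.

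Birget, J.-C. (1992). Intersection and union of regular languages and state complexity. *Information Processing Letters, 43*(4).

Bonet, B., & Geffner, H. (2012). Width and complexity of belief tracking in non-deterministic conformant and contingent planning. In *Proc. AAAI*.

Bylander, T. (1994). The computational complexity of propositional STRIPS planning. *Artificial Intelligence, 69*.

Elbassioni, K., Gajjala, R., & Ray, S. (2026). Monotone Boolean duality testing in $N^{O(\sqrt{\log N/\log\log N})}$ time. arXiv:2612.11633.

Fadnis, S., & Rintanen, J. (2022). Generalized 3-valued belief states in conformant planning. In *Proc. PRICAI*.

Fredman, M., & Khachiyan, L. (1996). On the complexity of dualization of monotone disjunctive normal forms. *Journal of Algorithms, 21*(3).

Grastien, A., & Scala, E. (2018). Sampling strategies for conformant planning. In *Proc. ICAPS*.

Grohe, M. (2007). The complexity of homomorphism and constraint satisfaction problems seen from the other side. *Journal of the ACM, 54*(1).

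Haslum, P., & Jonsson, P. (1999). Some results on the complexity of planning with incomplete information. In *Proc. ECP*.

Immerman, N. (1988). Nondeterministic space is closed under complementation. *SIAM Journal on Computing, 17*(5).

Marx, D. (2010). Can you beat treewidth? *Theory of Computing, 6*.

Nebel, B. (2000). On the compilability and expressive power of propositional planning formalisms. *Journal of Artificial Intelligence Research, 12*.

Palacios, H., & Geffner, H. (2009). Compiling uncertainty away in conformant planning problems with bounded width. *Journal of Artificial Intelligence Research, 35*. arXiv:1401.3468.

Reiter, R. (1987). A theory of diagnosis from first principles. *Artificial Intelligence, 32*(1).

Rintanen, J. (2004). Complexity of planning with partial observability. In *Proc. ICAPS*.

Szelepcsényi, R. (1988). The method of forced enumeration for nondeterministic automata. *Acta Informatica, 26*(3).
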